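\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage{hyperref}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\ALG}{\textsc{Lifted-V}\xspace}
\newcommand{\Vb}{\overline{V}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Square-Root Regret for Model-Free Reinforcement Learning\\ against an Unobserved Opponent via Lifted Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning with $S$ states, $A$ actions and horizon $H$, where an arbitrary opponent influences the rewards and transitions through actions that the agent never observes. Over $K$ episodes, the known model-free algorithms have regret of order $K^{2/3}$ relative to the value of the game. We give a model-free algorithm, \ALG, with regret $\tilde O(H^2N^{7/6}\sqrt{AK}+H^2N^{5/4}A^{1/4}\sqrt K)$, where $N=SH$. It stores $\tilde O(SAH)$ numbers and takes $\tilde O(A)$ amortized time per step. With $\tilde O(N^{4/3})$ additional space, the second term of the bound disappears. The same guarantees hold for robust Markov decision processes with unknown uncertainty sets, and for state abstractions that preserve only the optimal value and one optimal action.
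\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent collects rewards in an environment whose dynamics it does not know. A \emph{model-based} agent estimates the dynamics and plans with the estimate. A \emph{model-free} agent keeps only values and policies, which it adjusts as samples arrive. Following \citet{jin2018}, we take small space as the defining feature of the second approach.

For tabular Markov decision processes (MDPs), small space has no asymptotic cost in regret. \citet{jin2018} proved the first $\sqrt K$ bound for $Q$-learning. \citet{zhang2020} then used a reference value function to reach the optimal $\tilde O(\sqrt{H^3SAK})$ for large $K$, in $O(SAH)$ space.

Since model-free methods never refer to a model, one would also like to use them when no fixed model exists. This happens when other agents act in the same environment, or when the state omits relevant variables. The standard formulation is the \emph{unknown}, or \emph{uninformed}, Markov game \citep{tian2021}, in which an arbitrary opponent acts at every step and its actions are hidden. Competing with the best response in hindsight takes a number of episodes exponential in $H$ \citep{tian2021}, so regret is measured against the value of the game.

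Here the two approaches are far apart. The model-free algorithm of \citet{tian2021} has regret $\tilde O(H^2(SA)^{1/3}K^{2/3})$. \citet{liu2026a} improve on this for opponents that change little, but their worst case is still $K^{2/3}$. On the other hand, the rate $\sqrt K$ is statistically attainable. \citet{appel2025} proved this for robust MDPs with a model-based algorithm that is not computationally efficient, and asked whether polynomial time suffices. \citet{liu2026b} recently proved a bound of $\tilde O(H^{3/2}S\sqrt{AK})$, in their notation, for general uninformed games. We know of no $\sqrt K$ guarantee for an algorithm that works in the space of a $Q$-table.

\begin{question}\label{q:main}
Can a model-free algorithm achieve $\sqrt K$ regret against an arbitrary unobserved opponent, with polynomial dependence on the other parameters, in the time and space used by $Q$-learning?
\end{question}

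We answer Question~\ref{q:main} affirmatively, up to logarithmic factors.

\subsection{Our Results}

\paragraph{Main Theorem.} Write $N=SH$ for the number of state-step pairs and $T=KH$ for the number of steps. We state the guarantee for every \emph{secure} value function (Definition~\ref{def:secure}). The value of the game is one such function.

\begin{thm}\label{thm:main}
Fix $K\ge1$, $p\in(0,1)$ and an integer $1\le m\le\lceil N^{1/3}\rceil$. Against any opponent, with probability at least $1-p$, \ALG satisfies
\[
\Reg_V(K)\le\tilde O\big(H^2N^{5/4}m^{-1/4}\sqrt{AK}\big)
\]
simultaneously for all secure value functions $V$. It uses $\tilde O(N(A+m))$ space and $\tilde O(AT)$ total time. The notation $\tilde O(\cdot)$ hides polylogarithmic factors of $A$, $T$ and $1/p$.
\end{thm}

The choice $m=\min\{A,\lceil N^{1/3}\rceil\}$ gives space $\tilde O(SAH)$ and regret
\[
\tilde O\big(H^2N^{7/6}\sqrt{AK}+H^2N^{5/4}A^{1/4}\sqrt K\big).
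\]
The choice $m=\lceil N^{1/3}\rceil$ gives regret $\tilde O(H^2N^{7/6}\sqrt{AK})$ in space $\tilde O(SAH+N^{4/3})$. The opponent may adapt within an episode and may choose the initial states. Nothing depends on the size of its action set.

The exponents of $A$ and $K$ are optimal, because MDPs are a special case and have an $\Omega(\sqrt{H^3SAK})$ lower bound \citep{jin2018,domingues2021}. We do not match the bound of \citet{liu2026b} in the other parameters: theirs is linear in the number of states, while our exponent is at best $7/6$ and our power of $H$ is larger. We leave open whether a model-free algorithm can close this gap.

The algorithms with regret $K^{2/3}$ keep their value estimates optimistic at all times. \ALG gives this up. It lowers a value in long steps when the value is far from a \emph{reference}, although such a step may overshoot. Overshoots are repaired by \emph{lifts}, which raise all values slightly. The main difficulty is that one overshoot can mislead every earlier state, and so corrupt the references that were meant to prevent further overshoots. We therefore move a reference only after repeated \emph{votes}. Each vote ends the period in which it is cast, so a period of pessimism produces at most one false vote in the whole state space. The resulting feedback loop is a contraction.

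\paragraph{Implications.} Theorem~\ref{thm:main} covers the strongest benchmark used in the works above.

\begin{corollary}\label{cor:game}
In an uninformed Markov game, the bound of Theorem~\ref{thm:main} holds for the Nash-value regret of \citet{tian2021} and for the empirical Nash-value regret of \citet{liu2026a}.
\end{corollary}

It also applies to two single-agent problems in which the observed states are not Markov.

\begin{corollary}\label{cor:single}
The bound of Theorem~\ref{thm:main} holds for the regret relative to
\begin{enumerate}
\item[(a)] the optimal robust value of an MDP with unknown $(s,a)$-rectangular uncertainty sets;
\item[(b)] the optimal value of an arbitrarily large MDP observed through an abstraction with $S$ classes per step, provided that the states of each class share their optimal value and one optimal action.
\end{enumerate}
\end{corollary}

In particular, part (a) gives a positive answer to the question of \citet{appel2025}. Both corollaries are proved in Appendix~\ref{app:other}.

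\subsection{Additional Related Works}

\paragraph{Model-Free RL and Markov Games.} \citet{li2021} reduce the number of episodes needed for the optimal rate of \citet{zhang2020}. \citet{feng2024} carry the reference-advantage decomposition over to self-play, where the learner controls both players. Learning against an arbitrary opponent whose actions are \emph{observed} goes back to \citet{brafman2002}, and $\sqrt K$ bounds for that problem appear in \citep{xie2020,tian2021}. The abstraction in Corollary~\ref{cor:single}(b) is the $a^*$-irrelevance abstraction of \citet{li2006}. \citet{dong2019} study $Q$-learning under the stronger requirement that all optimal action values are approximately preserved.

\paragraph{Sources of the Techniques.} Running an adversarial bandit algorithm at each state is the V-learning method of \citet{bai2020}; \citet{mao2022} restart it in stages. Our bandit algorithm and its analysis are those of Exp3-IX \citep{kocak2014,neu2015}. Lowering a value after a statistical test appears in Delayed $Q$-learning \citep{strehl2006}. Using a coarse reference to make fine learning cheap comes from \citet{zhang2020}.

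Lifts resemble the time-based bonus of Dyna-Q+ \citep{sutton1990} and the multi-scale re-exploration of \citet{auer2019} and \citet{wei2021}. Keeping copies with geometrically increasing tolerance to corruption follows \citet{lykouris2018}, and locating a reference is a form of search with lies \citep{rivest1980}. Our marks play the role of long-term memory in tracking \citep{bousquet2002}.

\section{Preliminaries}

Let $\mathcal S$ and $\mathcal A$ be the state and action sets, of sizes $S$ and $A$. A \emph{node} is a pair $x=(s,h)\in\mathcal S\times[H]$, and $h$ is its \emph{layer}. Every value function is zero on layer $H+1$.

Episode $k$ starts at a node $x_1^k$ of layer $1$ chosen by the opponent. At step $h$, the opponent chooses, for every $a\in\mathcal A$, a distribution $P_h^k(\cdot\mid a)$ on $[0,1]\times\mathcal S$. The agent draws $a_h^k$ using fresh randomness. It then observes $(r_h^k,s_{h+1}^k)\sim P_h^k(\cdot\mid a_h^k)$ and moves to $x_{h+1}^k=(s_{h+1}^k,h+1)$. The opponent's choices may depend on the whole past and on the agent's action distribution. The agent never sees $P_h^k$. For a value function $V$, write
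\[
Q_h^k[V](a)=\mathbb E_{(r,s')\sim P_h^k(\cdot\mid a)}\big[r+V(s',h+1)\big].
\]

\begin{definition}\label{def:secure}
A function $V:\mathcal S\times[H]\to[0,H]$ is \emph{secure} for a run if every node $x$ has a distribution $\mu_x$ on $\mathcal A$ such that
\[
\sum_a\mu_x(a)\,Q_h^k[V](a)\ge V(x)\qquad\text{whenever }x_h^k=x.
\]
\end{definition}

In a Markov game, $P_h^k$ is the law of the reward and next state, averaged over the opponent's mixed action. The value of the game is then secure, with $\mu_x$ a maximin strategy. We allow $V$ and $\mu$ to be chosen after the run. The regret is
\[
\Reg_V(K)=\sum_{k=1}^K\Big(V(x_1^k)-\sum_{h=1}^Hr_h^k\Big).
\]
We count space in stored numbers and time in arithmetic operations. We write $\clip(v)=\min\{H,\max\{v,0\}\}$.

\section{The \ALG Algorithm}

We first introduce the components. The cost estimates in this discussion are informal; the proofs use only the definition of a test and the description at the end of the section.

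\paragraph{Tests and Drops.} Let $\iota=\log(2AT/p)$ and $\Theta=8A(H+1)^2\iota$. A \emph{test} at a node has a \emph{claim} $w\in[0,H]$ and a \emph{tolerance} $\alpha\in(0,H]$. It sets $\gamma=\alpha/(2A(H+1))$ and keeps accumulators $G(a)$, $a\in\mathcal A$, and a \emph{deficit} $Z$, all initially zero. When used, it draws an action $a$ with probability $q(a)\propto\exp(-\gamma G(a))$. It then receives a payoff $y\in[0,H+1]$, which is the reward plus the estimated value of the next node, and updates
\begin{equation}\label{eq:test}
G(a)\leftarrow G(a)+\frac{1-y/(H+1)}{q(a)+\gamma},\qquad Z\leftarrow Z+w-y.
\end{equation}
The test \emph{rejects} as soon as $Z\ge\Theta/\alpha$. A rejection is evidence that no action had average payoff above $w+\alpha$. The node then \emph{drops} its value by $\alpha$ and starts a new test.

\paragraph{The Standard Drop Rule and its Limitation.} If every test has tolerance $\epsilon$, the values remain optimistic up to $2H\epsilon$. However, a node may drop $H/\epsilon$ times, at a cost of $\Theta/\epsilon$ each. Balancing $H\epsilon K$ against $NH\Theta/\epsilon^2$ gives $K^{2/3}$.

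In an MDP, a good reference can be learned after a number of visits independent of $K$ \citep{zhang2020}. An opponent prevents this: it can be generous at first and withdraw the extra reward slowly, and the agent cannot tell where the decline will stop.

\paragraph{Long Drops and Lifts.} Let $W$ be a large integer. At distance about $u^2W\epsilon$ from a reference, we use tolerance $u\epsilon$. A whole descent from $H$ to $0$ then costs only $\tilde O(W\Theta/\epsilon)$. In exchange, a drop with $u\ge2$ may end below the secure value.

To repair this, we periodically \emph{lift} all values by $\epsilon$. Each lift also entitles every node to two more drops of length $\epsilon$. Every $W$-th lift resets the values to $H$ and starts a new \emph{epoch}. A node also \emph{marks} the place of its last long drop of each length, and crosses that place in short drops during the next few epochs. The parameter $m$ bounds the number of marks.

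We run this scheme at all accuracies $2^j\epsilon$, and act at each node according to the level with the largest value. Coarser levels have cheaper tests, so they are lifted more often.

\paragraph{Reference Values and Probes.} For each level, a \emph{probe} sits slightly below a reference, at a distance proportional to the accuracy of the level. If the level's value falls below the probe, the probe casts a \emph{vote} for lowering the reference and lifts that level. A clock limits how often a probe may vote. Some votes are false, because the level may be pessimistic. As we do not know how many, each node keeps several references, and the $i$-th moves only after $2^i$ votes.

\paragraph{Description of the Algorithm.} Set
\begin{equation}\label{eq:params}
L=2\lceil\log_2(8K)\rceil,\qquad W=\Big\lceil200L^{5/2}H\sqrt{N/m}\Big\rceil,\qquad\kappa=2NL^2,\qquad\epsilon=N\sqrt{\frac{W\Theta}{HK}}.
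\end{equation}
We will prove a regret bound of $335L^3H\epsilon K$. If $\epsilon>1/2$, any policy satisfies it, so assume $\epsilon\le1/2$. Let $J$ be the largest integer with $2^J\epsilon\le1/2$, and let $\ell$ be the largest power of two not exceeding $K/(NW)$. Put $\epsilon_j=2^j\epsilon$ and $\delta_j=2H\epsilon_j$. From $K/(NW)=N\Theta/(H\epsilon^2)\ge2NA/\epsilon^2$, $m\le N$ and $m^3\le8N$, we obtain
\begin{equation}\label{eq:facts}
\ell\ge NA2^J,\qquad J+1\le L,\qquad\delta_J>H/2,\qquad W\ge\max\{200H,Hm\}.
\end{equation}

\emph{Levels.} Each level $j\in\{0,\dots,J\}$ keeps, at each node $x$, a value $v_j(x)$, a \emph{frontier} $f_j(x)$ and a test. The operation $\textsc{Lift}(j)$ adds $2^{-j}$ to a global clock $\tau$ and discards all tests of level $j$. If this is the $W$-th lift of the level's current epoch, a new epoch begins. Otherwise, at every node,
\[
v_j(x)\leftarrow v_j(x)+\epsilon_j,\qquad f_j(x)\leftarrow f_j(x)-\epsilon_j.
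\]
When an epoch begins, we set $v_j(x)=f_j(x)=H$ and save the current references of $x$ in a set $\mathcal U_j(x)$. This set is fixed throughout the epoch.

\emph{Sizes.} The test of level $j$ at $x$ has claim $\clip(v_j(x))$ and tolerance $u\epsilon_j$, where $u$ is its \emph{size}. We take $u=1$ if $v_j(x)>f_j(x)$, if $v_j(x)\le0$, or if $v_j(x)$ lies in a marked cell. Otherwise $u$ is the largest element of $\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:size}
u^2W\epsilon_j\le\min_{U\in\mathcal U_j(x)}|v_j(x)-U|,
\end{equation}
and $u=1$ if there is none. A drop has the size of the test that caused it. A fresh test replaces each rejected or discarded one.

\emph{Marks.} The \emph{$u$-cells} of level $j$ are the intervals $[2Hu\epsilon_jc,\,2Hu\epsilon_j(c+1))$, $c\in\mathbb Z$. When an epoch of level $j$ ends, consider each node $x$ and each size $u\ge2$ for which $x$ made a drop in that epoch. Take the $u$-cell containing the value from which the \emph{last} such drop started. This cell is marked, for $x$ and level $j$, during the next $\lfloor m/u\rfloor$ epochs.

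\emph{Probes.} Each node has references $U_0(x),\dots,U_{L-1}(x)$, shared by all levels. The probe $(x,i,j)$ has position
\begin{equation}\label{eq:probe}
g=\big(\lceil U_i(x)/\delta_j\rceil-2\big)\delta_j\ \in\ \big[U_i(x)-2\delta_j,\ U_i(x)-\delta_j\big).
\end{equation}
It stores a vote count $n$ and a starting time $\tau_0$. To \emph{reset} it means to set $n\leftarrow0$ and $\tau_0\leftarrow\tau$. It is \emph{armed} if $\tau-\tau_0\ge(n+1)\kappa2^{-j}$.

Algorithm~\ref{alg:main} combines these rules. By \eqref{eq:probe}, the references only decrease and stay in $(0,H]$. A probe that moves a reference changes its own position and is therefore reset. All updates take place between episodes, so the agent follows a Markov policy within each episode.

\begin{algorithm}[t]
\caption{\ALG}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\tau\leftarrow0$; $U_i(x)\leftarrow H$ for all $i,x$; reset all probes; begin an epoch at every level.
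\FOR{episodes $k=1,\dots,K$}
\STATE Let $\Vb^k(x)=\clip(\max_jv_j(x))$, and let $j^k(x)$ be the smallest maximizer (evaluated on demand).
\FOR{$h=1,\dots,H$}
\STATE Draw $a_h^k$ from the test of level $j^k(x_h^k)$ at $x_h^k$, and record $y_h^k=r_h^k+\Vb^k(x_{h+1}^k)$.
\ENDFOR
\FOR{$h=1,\dots,H$, with $x=x_h^k$ and $j=j^k(x)$}
\STATE Update the test of level $j$ at $x$ with $(a_h^k,y_h^k)$ by \eqref{eq:test}.
\IF{the test rejects and has size $u$}
\STATE $v_j(x)\leftarrow v_j(x)-u\epsilon_j$; \ $f_j(x)\leftarrow\min\{f_j(x),v_j(x)\}$. \COMMENT{\textit{A drop}}
\ENDIF
\ENDFOR
\STATE Call $\textsc{Lift}(j)$ for every $j$ such that $\ell/2^j$ divides $k$. \COMMENT{\textit{Scheduled lifts}}
\WHILE{some armed probe $(x,i,j)$ has position $g>\max\{v_j(x),0\}$}
\STATE Call $\textsc{Lift}(j)$ and add $1$ to the count $n$ of this probe. \COMMENT{\textit{A vote}}
\IF{$n=2^i$}
\STATE $U_i(x)\leftarrow g+\delta_j$; reset exactly those probes whose positions have changed.
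\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The Analysis (Proof of Theorem~\ref{thm:main})}

The lifts of a level divide each of its epochs into \emph{slots}, numbered $t=0,\dots,W-1$. The last epoch may be incomplete. Each test lives within one slot of its level, and the values of that level do not increase during the slot.

The following proposition is the only probabilistic ingredient. Its proof, and the other proofs omitted from this section, are in Appendix~\ref{app:missing}.

\begin{proposition}\label{pro:test}
With probability at least $1-p/2$, the following holds for all tests. If a test in layer $h$ with claim $w$ and tolerance $\alpha$ rejects after being used in episodes $k_1,\dots,k_n$, then
\[
\frac1n\sum_{i=1}^nQ_h^{k_i}[\Vb^{k_i}](a)\le w+\alpha\qquad\text{for every }a\in\mathcal A.
\]
\end{proposition}

This event does not refer to a benchmark. From now on, fix a run on which it holds and a function $V$ that is secure for the run.

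\subsection{The Cost of the Tests}

Votes advance the clock, and the clock permits further votes. We first check that this process stays bounded.

\begin{lemma}\label{lem:clock}
At all times $\tau\le2LK/\ell\le4LNW$. The total number of lifts is at most $2LK/(NA)$. In particular, every \textbf{while} loop terminates.
\end{lemma}
\begin{proof}
The scheduled lifts of each level contribute at most $K/\ell$ to $\tau$. A probe of level $j$ needs $n\kappa2^{-j}$ units of clock after a reset to cast $n$ votes. Hence it has cast at most $2^j\tau/\kappa$ votes in total, and these contribute at most $\tau/\kappa$. There are at most $NL^2=\kappa/2$ probes, so $\tau\le LK/\ell+\tau/2$. Also $K/\ell\le2NW$ by the choice of $\ell$. Finally, there are at most $2^J\tau$ lifts, and $\ell\ge NA2^J$.
\end{proof}

The rule \eqref{eq:size} bounds the total deficit of a node in an epoch. Together with Lemma~\ref{lem:clock}, this shows that the agent collects nearly what it claims.

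\begin{lemma}\label{lem:cost}
$\displaystyle\sum_{k=1}^K\Big(\Vb^k(x_1^k)-\sum_{h=1}^Hr_h^k\Big)\le125L^3H\epsilon K$.
\end{lemma}

\subsection{Tracing Pessimism to Long Drops}

It remains to show that the claims are rarely far below $V$. At any moment, define the \emph{depth} of a node $x$ of layer $h$ at level $j$ by
\[
d_j(x)=\frac{V(x)-v_j(x)}{\epsilon_j}-2(H-h+1).
\]
A slot of level $j$ is \emph{bad} if $d_j(x)>0$ for some $x$ at some moment of the slot. Let $B_j$ be the number of bad slots of level $j$ in the run. Throughout a slot that is not bad,
\begin{equation}\label{eq:good}
v_j(x)\ge V(x)-\delta_j\qquad\text{for all }x.
\end{equation}

For the rest of this subsection, fix a level and one of its epochs. For a drop $e$, let $u_e$ be its size, $t_e$ its slot, $v_e$ the value just before it, and $d_e$ the depth just after it. We call $e$ a \emph{slip} if
\[
u_e\ge2\qquad\text{and}\qquad0<d_e\le2Hu_e.
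\]
Thus a slip is a long drop that overshoots by an amount comparable to its own length. The next lemma traces all pessimism to recent slips.

\begin{lemma}\label{lem:chain}
Suppose some node has depth $d>0$ at some moment of slot $t$. Then the epoch contains a slip $e$ with $t_e\le t$ and $d+(t-t_e)\le2Hu_e$.
\end{lemma}

The algorithm cannot recognize slips, because it does not know $V$. Call a slip \emph{final} if it is the last drop of its size at its node in the epoch. Final slips are among the drops that the marking rule records. The downward movement of the frontier makes them sufficient to account for all bad slots.

\begin{lemma}\label{lem:final}
The number of bad slots in the epoch is at most $\sum_e\min\{W,13Hu_e\}$, where $e$ ranges over the final slips of the epoch.
\end{lemma}

\subsection{Learning the Reference Values}

A vote of the probe $(x,i,j)$ at position $g$ is \emph{false} if $g\le V(x)-\delta_j$. Let $b(x)$ be the number of false votes cast at $x$ during the run. Let $i(x)$ be the least integer $i\ge0$ with $2^i>b(x)$.

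\begin{lemma}\label{lem:valid}
For every node, $i(x)\le L-1$ and $U_{i(x)}(x)\ge V(x)$ at all times. Moreover,
\[
\sum_x2^{i(x)}\le N+2\sum_{j=0}^JB_j.
\]
\end{lemma}
\begin{proof}
Since $2^{L/2}\ge\max\{8K,L\}$, Lemma~\ref{lem:clock} gives $b(x)\le2LK<2^{L-1}$. The reference $U_{i(x)}(x)$ starts at $H\ge V(x)$. It moves to $g+\delta_j$ only after more than $b(x)$ votes of one probe at position $g$. One of these votes is not false, so $g+\delta_j>V(x)$.

Just before a false vote, $v_j(x)<g\le V(x)-\delta_j$, so the current slot of level $j$ is bad by \eqref{eq:good}. The vote ends this slot. Distinct false votes therefore correspond to distinct bad slots, and $\sum_xb(x)\le\sum_jB_j$. Finally, $2^{i(x)}\le2b(x)+1$.
\end{proof}

A node can slip only while its valid reference is well above $V(x)$. During that time, a probe lies between the two and must have spent all its permitted votes. This can last only for a limited time before the reference moves. Within that time, the marks keep final slips far apart. The next lemma makes this quantitative.

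\begin{lemma}\label{lem:count}
For every level $j$ and node $x$,
\[
\sum_e\min\{W,13Hu_e\}\le25L^2W+\frac{2^{i(x)}}{4L},
\]
where $e$ ranges over the final slips of level $j$ at $x$ in the whole run.
\end{lemma}

\begin{corollary}\label{cor:bad}
$B_j\le52L^2NW$ for every level $j$.
\end{corollary}
\begin{proof}
Let $B=\max_jB_j$, which is finite by Lemma~\ref{lem:clock}. Lemmas~\ref{lem:final}, \ref{lem:count} and \ref{lem:valid} give
\[
B\le25L^2NW+\frac{N+2LB}{4L}\le26L^2NW+\frac B2.\qedhere
\]
\end{proof}

\subsection{Regret Analysis with Lifted Value Functions}

For episode $k$, let $j$ be the smallest level whose current slot is not bad, and let $j=J+1$ if there is none. Then $V(x)-\Vb^k(x)\le\delta_j$ for all $x$. This follows from \eqref{eq:good} and $V\le H$ when $j\le J$, and from $\delta_{J+1}>H$ otherwise. Hence
\[
V(x_1^k)-\Vb^k(x_1^k)\le\delta_0+\sum_{j=0}^J2\delta_j\,\mathbb I\big[\text{episode $k$ lies in a bad slot of level $j$}\big].
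\]
Because of the scheduled lifts, a slot of level $j$ contains at most $\ell/2^j$ episodes. By Corollary~\ref{cor:bad} and $\ell NW\le K$,
\[
\sum_{k=1}^K\big(V(x_1^k)-\Vb^k(x_1^k)\big)\le\delta_0K+2\delta_0\ell\sum_{j=0}^JB_j\le105L^3\delta_0K=210L^3H\epsilon K.
\]
Adding Lemma~\ref{lem:cost} and substituting \eqref{eq:params}, we conclude that
\[
\Reg_V(K)\le335L^3H\epsilon K=335L^3N\sqrt{HW\Theta K}=O\Big(L^{17/4}H^2N^{5/4}m^{-1/4}\sqrt{AK\iota}\Big).
\]
The time and space bounds are verified in Appendix~\ref{app:complexity}. \qed

\appendix

\section{Basic Lemmas}

\begin{lemma}[Ville's Inequality]\label{lem:ville}
If $(M_n)_{n\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P[\sup_nM_n\ge c]\le1/c$ for every $c>0$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding Inequality]\label{lem:azuma}
If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le c$, then $\mathbb P\big[\sum_iX_i>c\sqrt{2n\log(1/p')}\big]\le p'$ for every $p'\in(0,1)$.
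\end{lemma}

\begin{lemma}[Exponential Weights]\label{lem:hedge}
Let $z_1,\dots,z_n\in[0,\infty)^{\mathcal A}$, $\gamma>0$, and $q_i(a)\propto\exp(-\gamma\sum_{i'<i}z_{i'}(a))$. For every $a$,
\[
\sum_i\langle q_i,z_i\rangle\le\sum_iz_i(a)+\frac{\log A}\gamma+\frac\gamma2\sum_i\sum_{a'}q_i(a')z_i(a')^2.
\]
\end{lemma}
\begin{proof}
Let $\Phi_i=\log\sum_{a'}\exp(-\gamma\sum_{i'\le i}z_{i'}(a'))$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\log(1+z)\le z$, we get $\Phi_i-\Phi_{i-1}\le-\gamma\langle q_i,z_i\rangle+\frac{\gamma^2}2\sum_{a'}q_i(a')z_i(a')^2$. Sum over $i$, and use $\Phi_0=\log A$ and $\Phi_n\ge-\gamma\sum_iz_i(a)$.
\end{proof}

\section{Missing Proofs in the Regret Analysis}\label{app:missing}

We record three consequences of the rules. They hold for each level $j$ and node $x$.
\begin{itemize}
\item[(F1)] The difference $v_j(x)-f_j(x)$ is always a nonnegative multiple of $\epsilon_j$. Call a drop a \emph{frontier drop} if this difference is zero just before it. Every drop of size at least $2$ is a frontier drop.
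\item[(F2)] If $e$ and $e'$ are frontier drops at $x$ in one epoch and $e'$ is later, then
\[
v_{e'}\le v_e-u_e\epsilon_j-(t_{e'}-t_e)\epsilon_j.
\]
Indeed, the frontier equals $v_e-u_e\epsilon_j$ after $e$, never increases within the epoch, and falls by $\epsilon_j$ at each lift.
\item[(F3)] Every size satisfies $u\epsilon_j\le H$, and there are at most $L$ possible sizes. Indeed, $u\ge2$ requires $0<v_j(x)=f_j(x)\le H$, so \eqref{eq:size} gives $u^2W\epsilon_j\le H$. Hence $u\le1/(200\epsilon)\le2^J$.
\end{itemize}

\subsection{Proof of Proposition~\ref{pro:test}}

We follow the analysis of \citet{neu2015}. Identify a test by the step at which it is first used, so that there are at most $T$ tests to consider. Whether a given test is used at a step is determined before the action is drawn, and so is $\Vb^k$.

Fix a test. At its $i$-th use, let $q_i$, $a_i$ and $y_i$ be the distribution, the action and the payoff. Define
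\[
\lambda_i=1-\frac{y_i}{H+1},\qquad\bar\lambda_i(a)=1-\frac{Q_h^{k_i}[\Vb^{k_i}](a)}{H+1},\qquad z_i(a)=\frac{\lambda_i\,\mathbb I[a_i=a]}{q_i(a)+\gamma}.
\]
Both $\lambda_i$ and $\bar\lambda_i(a)$ lie in $[0,1]$. Put $\xi=\gamma\lambda_i\mathbb I[a_i=a]/q_i(a)$. Then $\gamma z_i(a)\le\xi/(1+\xi)\le\log(1+\xi)$. Conditionally on the past and on the opponent's current choice,
\[
\mathbb E\big[e^{\gamma z_i(a)}\big]\le1+\gamma\bar\lambda_i(a)\le e^{\gamma\bar\lambda_i(a)}.
\]
Apply Lemma~\ref{lem:ville} and take a union bound over tests and actions. With probability at least $1-ATe^{-\iota}=1-p/2$,
\begin{equation}\label{eq:ix}
\sum_{i\le n}z_i(a)\le\sum_{i\le n}\bar\lambda_i(a)+\frac\iota\gamma\qquad\text{for all tests, all $a$ and all $n$}.
\end{equation}

We have $\lambda_i=\langle q_i,z_i\rangle+\gamma\sum_{a'}z_i(a')$ and $q_i(a')z_i(a')^2\le z_i(a')$. Lemma~\ref{lem:hedge} and \eqref{eq:ix}, together with $\gamma A\le1$ and $\log A\le\iota$, give
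\[
\sum_{i\le n}\lambda_i\le\sum_{i\le n}z_i(a)+\frac{\log A}\gamma+\frac{3\gamma}2\sum_{i\le n}\sum_{a'}z_i(a')\le\sum_{i\le n}\bar\lambda_i(a)+2\gamma An+\frac{4\iota}\gamma.
\]
Multiplying by $H+1$ and substituting $\gamma$ yields
\[
\sum_{i\le n}Q_h^{k_i}[\Vb^{k_i}](a)\le\sum_{i\le n}y_i+\alpha n+\frac\Theta\alpha.
\]
At a rejection, $\sum_{i\le n}y_i+\Theta/\alpha\le nw$, which proves the proposition. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

In each episode,
\[
\Vb^k(x_1^k)-\sum_hr_h^k=\sum_h\big(\Vb^k(x_h^k)-y_h^k\big).
\]
The claim of the test used at step $h$ is $\Vb^k(x_h^k)$, so each term on the right is added to the deficit of exactly one test. The quantity to be bounded is therefore the sum of the final deficits of all tests.

Fix a level $j$, an epoch and a node. At most one test per slot does not reject, and its deficit is below $\Theta/\epsilon_j$. A test of size $u$ that rejects has deficit at most $\Theta/(u\epsilon_j)+H\le2\Theta/(u\epsilon_j)$, by (F3) and $\Theta\ge H^2$. We bound $\sum_e1/u_e$ over the drops in three groups.
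\begin{itemize}
\item \emph{Drops above the frontier.} Each reduces $v_j(x)-f_j(x)$ by $\epsilon_j$, and each lift adds $2\epsilon_j$. There are at most $2W$ of them.
\item \emph{Frontier drops from marked cells.} By (F2), their starting values are at least $\epsilon_j$ apart. A $u$-cell contains at most $2Hu$ of them, and at most $m/u$ cells of this kind are marked. In total there are at most $2HmL\le2WL$.
\item \emph{Other frontier drops.} A test with claim zero never rejects, so these drops have their sizes set by \eqref{eq:size}. One of size $u$ starts at distance less than $4u^2W\epsilon_j$ from one of at most $L$ references. Starting values for size $u$ are at least $u\epsilon_j$ apart, so there are at most $8uWL$ such drops. Over all sizes, they contribute at most $8WL^2$.
\end{itemize}
Thus $\sum_e1/u_e\le12L^2W$, and the deficits of this level, epoch and node sum to at most $25L^2W\Theta/\epsilon_j$.

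If level $j$ is lifted $F_j$ times, it has at most $F_j/W+1$ epochs. The final clock is $\tau=\sum_j2^{-j}F_j$. By Lemma~\ref{lem:clock}, the total deficit is at most
\[
\sum_{j=0}^J\frac{25L^2N\Theta(F_j+W)}{\epsilon_j}\le\frac{25L^2N\Theta(\tau+2W)}\epsilon\le\frac{125L^3N^2W\Theta}\epsilon=125L^3H\epsilon K.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

We first bound the effect of a single drop $e$ of level $j$ at a node $x$ of layer $h$. Let $D$ be the maximum of zero and the level-$j$ depths in layer $h+1$ just before $e$, with $D=0$ if $h=H$. We claim that
\begin{equation}\label{eq:onedrop}
d_e\le D+2(u_e-1).
\end{equation}
Depths do not decrease within a slot. Also, $\Vb^k\ge\min\{H,v_j\}$ at the start of episode $k$, and $V\le H$. Hence, in every episode $k$ in which the rejecting test was used,
\[
\Vb^k(x')\ge V(x')-\big(2(H-h)+D\big)\epsilon_j\qquad\text{for all $x'$ in layer $h+1$}.
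\]
Average the inequality of Proposition~\ref{pro:test} over $a\sim\mu_x$ and apply Definition~\ref{def:secure}. A rejection requires $v_e>0$, so the claim of the test is at most $v_e$. We get
\[
V(x)-\big(2(H-h)+D\big)\epsilon_j\le v_e+u_e\epsilon_j.
\]
The value after the drop is $v_e-u_e\epsilon_j$, and \eqref{eq:onedrop} follows.

Now suppose a node has depth $d>0$ in slot $t$. It started the epoch at $H\ge V$, so it has dropped. Let $e_1$ be its latest drop. Each lift reduces the depth by one, so $d_{e_1}+t_{e_1}=d+t$ and $d_{e_1}>0$.

Given $e_i$ with $d_{e_i}>0$, stop if $d_{e_i}\le2(u_{e_i}-1)$. Otherwise, by \eqref{eq:onedrop}, some node of the next layer has depth at least $d_{e_i}-2(u_{e_i}-1)>0$ just before $e_i$. Let $e_{i+1}$ be its latest drop before $e_i$. Then $d_{e_{i+1}}>0$, $t_{e_{i+1}}\le t_{e_i}$, and
\[
d_{e_i}+t_{e_i}\le d_{e_{i+1}}+t_{e_{i+1}}+2(u_{e_i}-1).
\]
The chain stops at some $e_r$ with $r\le H$. Since $0<d_{e_r}\le2(u_{e_r}-1)$, we have $u_{e_r}\ge2$. Let $e$ be a drop of largest size in the chain. Summing the inequalities gives
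\[
d_{e_i}+t_{e_i}\le t_{e_r}+2Hu_e\le t_e+2Hu_e\qquad\text{for all }i.
\]
Taking $e_i=e$ shows that $e$ is a slip. Taking $i=1$ shows that $d+t-t_e\le2Hu_e$. \qed

\subsection{Proof of Lemma~\ref{lem:final}}

Let $e$ be any slip, and let $\bar e$ be the last drop of size $u_e$ at the same node in the epoch. By (F1) and (F2), $d_{\bar e}\ge d_e+(t_{\bar e}-t_e)$; this is trivial if $\bar e=e$. Therefore
\begin{equation}\label{eq:last}
d_{\bar e}>0\qquad\text{and}\qquad0\le t_{\bar e}-t_e\le d_{\bar e}.
\end{equation}
There are two cases.
\begin{itemize}
\item If $d_{\bar e}\le2Hu_e$, then $\bar e$ is a final slip, and $|t_{\bar e}-t_e|\le2Hu_e$.
\item If $d_{\bar e}>2Hu_e$, apply Lemma~\ref{lem:chain} just after $\bar e$. It gives a slip $e'$ with $t_{e'}\le t_{\bar e}$ and $d_{\bar e}+t_{\bar e}-t_{e'}\le2Hu_{e'}$. Then $u_{e'}>u_e$, so $u_{e'}\ge2u_e$. By \eqref{eq:last}, both $t_e$ and $t_{e'}$ lie in $[t_{\bar e}-2Hu_{e'},\,t_{\bar e}]$. Hence $|t_{e'}-t_e|\le2Hu_{e'}$.
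\end{itemize}

Let $t$ be a bad slot. Lemma~\ref{lem:chain} gives a slip $e$ with $|t-t_e|\le2Hu_e$. Apply the second case repeatedly until the first case occurs. This must happen, because the size at least doubles each time. We reach a final slip, of some size $u$, whose slot is within
\[
2H(u+u/2+u/4+\cdots)+2Hu\le6Hu
\]
of $t$. Each final slip of size $u$ thus accounts for at most $12Hu+1\le13Hu$ slots, and for at most the $W$ slots of the epoch. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix $j$ and $x$, and write $i=i(x)$. We assign a label to each final slip and then count the slips with a given size and label.

\subsubsection{Assigning the Labels}

Let $e$ be a final slip of size $u$. Let $U$ be the value of $U_i(x)$ saved at the start of its epoch, and put $\Delta=U-V(x)$. By Lemma~\ref{lem:valid}, $0\le\Delta\le H$. Since $0<d_e\le2Hu$ and $u\ge2$,
\begin{equation}\label{eq:near}
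-3Hu\epsilon_j\le v_e-V(x)<u\epsilon_j.
\end{equation}
Rule \eqref{eq:size} gives $u^2W\epsilon_j\le|U-v_e|\le\Delta+3Hu\epsilon_j$. As $W\ge200H$, it follows that
\begin{equation}\label{eq:gap}
\Delta\ge u^2W\epsilon_j/2.
\end{equation}
In particular $\delta_0\le\Delta/4<\delta_J$, so some level $j'$ satisfies $\Delta/8<\delta_{j'}\le\Delta/4$. By \eqref{eq:gap},
\begin{equation}\label{eq:ratio}
2^{j'-j}=\frac{\delta_{j'}}{2H\epsilon_j}>\frac{u^2W}{32H}.
\end{equation}
Let $g$ be the position of the probe $(x,i,j')$ at the start of the epoch. By \eqref{eq:probe},
\[
V(x)+2\delta_{j'}\le V(x)+\Delta/2\le g<V(x)+7\delta_{j'}.
\]
Together with \eqref{eq:near} and \eqref{eq:gap}, this gives
\begin{equation}\label{eq:above}
g>\max\{v_e,0\}.
\end{equation}
The \emph{label} of $e$ is $(j',g)$. Since $g$ is a multiple of $\delta_{j'}$ in a fixed half-open interval of length $5\delta_{j'}$, there are at most $5L$ labels.

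\subsubsection{Slips with the Same Label Occur Close Together}

Fix a size $u$ and a label $(j',g)$ that occur together. The final slips with this size and label lie in distinct epochs. Remove the last one and call the remaining set $\mathcal E$.

The probe $(x,i,j')$ has position $g$ at the start of each of these epochs, including the removed one. Its position never increases. So it stays at $g$, and is not reset, from the start of the first epoch to the start of the removed epoch. Let $\tau_0$ be its starting time during this period.

Let $e\in\mathcal E$, and consider the start of the episode that causes $e$. Level $j$ has the largest value at $x$, so $v_{j'}(x)\le v_e$. By \eqref{eq:above}, $g>\max\{v_{j'}(x),0\}$. The probe is therefore not armed: otherwise the preceding \textbf{while} loop would not have ended, and no probe is armed before the first episode. Its count is at most $2^i-1$, so the clock at $e$ satisfies
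\[
\tau_0\le\tau<\tau_0+2^i\kappa2^{-j'}.
\]
A complete epoch of level $j$ advances the clock by at least $W2^{-j}$. Hence the epoch numbers of any two members of $\mathcal E$ differ by at most $M+1$, where, by \eqref{eq:ratio},
\begin{equation}\label{eq:M}
M:=\frac{2^i\kappa2^{j-j'}}W\le\frac{32\cdot2^i\kappa H}{u^2W^2}.
\end{equation}

\subsubsection{Marks Keep Final Slips Apart}

The condition $0<d_e\le2Hu$ confines the starting value of a slip of size $u$ at $x$ to a fixed interval of length $2Hu\epsilon_j$. This interval meets at most two $u$-cells.

After a final slip, its cell is marked for $\lfloor m/u\rfloor$ epochs. During those epochs every drop from the cell has size $1$. So the epoch numbers of two final slips of size $u$ from the same cell differ by at least $\lfloor m/u\rfloor+1\ge\max\{1,m/u\}$. Each cell therefore contributes at most $2+Mu/m$ members of $\mathcal E$. Including the removed slip, at most $5+2Mu/m$ final slips have the given size and label.

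\subsubsection{Putting Everything Together}

By \eqref{eq:M}, these slips contribute at most
\[
\Big(5+\frac{2Mu}m\Big)\min\{W,13Hu\}\le5W+\frac{832\cdot2^i\kappa H^2}{W^2m}\le5W+\frac{2^i}{20L^3},
\]
where we used $\kappa=2NL^2$ and $W^2m\ge40000L^5H^2N$. Summing over at most $L$ sizes and $5L$ labels proves the lemma. \qed

\section{Other Results}\label{app:other}

\subsection{Time and Space Complexity}\label{app:complexity}

For each level and node, the algorithm stores one test, the value and the frontier, $L$ saved references, the last drop of each size, and at most $\sum_{u=2,4,\dots}m/u\le m$ marks. Each node also has at most $L^2$ probes. The space is $O(NL(A+m+L))$.

Keep the marks of each size in a queue and a balanced search tree. Evaluating $\Vb^k$ at a node, finding the size of a test, drawing an action and updating the test then take $O(A+L^2)$ time per step. Probes become armed only when the clock advances. Between lifts it therefore suffices to inspect the probes of visited nodes, at a cost of $O(L^2)$ per step.

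A lift, including a change of epoch and a scan of all probes, takes $O(N(A+L^2))$ time. There are at most $2LK/(NA)$ lifts by Lemma~\ref{lem:clock}. The total time is $O(T(A+L^2)+KL^3)=\tilde O(AT)$.

\subsection{Application to Markov Games}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
In the protocol of \citet{tian2021} and \citet{liu2026a}, the opponent selects a policy $\nu^k$ before episode $k$. The law $P_h^k(\cdot\mid a)$ is obtained by drawing $b\sim\nu^k(x_h^k)$ and applying the game's reward and transition for $(x_h^k,a,b)$. Both benchmarks satisfy a recursion
\[
V(x)=\max_{\mu}\ \min_{\nu\in\mathcal N_x}\ \mathbb E_{a\sim\mu,\,b\sim\nu}\Big[r(x,a,b)+\mathbb E\big[V(x')\mid x,a,b\big]\Big].
\]
For the Nash value, $\mathcal N_x$ is the set of all mixed actions of the opponent. For the empirical Nash value, $\mathcal N_x=\{\nu^1(x),\dots,\nu^K(x)\}$. In either case $0\le V\le H$, and a maximizer $\mu_x$ satisfies Definition~\ref{def:secure}. So $V$ is secure, and our bound on $\Reg_V(K)$ holds on the event of Proposition~\ref{pro:test}.

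Those papers measure regret with the expected return of the pair of policies used in episode $k$, in place of the realized return. The realized return minus this expectation is a martingale difference bounded by $H$. By Lemma~\ref{lem:azuma}, with probability at least $1-p/2$ the substitution adds at most $H\sqrt{2K\log(2/p)}$, which the bound absorbs.
\end{proof}

\subsection{Application to Robust MDPs and State Abstraction}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
(a) A rectangular robust MDP assigns to each pair $(x,a)$ a nonempty set $\mathcal P(x,a)$ of laws for the reward and next state. After seeing the action, nature picks any member of this set. We may record in advance which law it would pick for each action, so this is an instance of our protocol. The optimal robust value satisfies
\[
V(x)=\max_a\inf_{P\in\mathcal P(x,a)}\mathbb E_P\big[r+V(x')\big].
\]
It is secure, with $\mu_x$ the point mass on a maximizing action.

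(b) Let the nodes be the classes of the abstraction. Let $P_h^k(\cdot\mid a)$ be the law of the reward and the next class, given the current underlying state and the action $a$. Let $V(x)$ be the optimal value shared by the states of class $x$, and let $a_x$ be their shared optimal action. The Bellman equation of the underlying MDP gives $Q_h^k[V](a_x)=V(x)$ whenever $x_h^k=x$. Hence $V$ is secure, and $\Reg_V(K)$ is the regret relative to the optimal value of the underlying MDP.

In both cases Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
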